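# Stabilizing Sampling Periods for Analytic Negative Imaginary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampling periods at which a step advanced negative imaginary (NI) controller asymptotically stabilizes an analytic NI plant through a zero-order hold. The controller is continuous and its bounded lossless trajectories are constant. The usual closed-loop storage function is locally positive definite. The set of failing periods is then either the whole half-line or a finite union of arithmetic progressions, and a condition that does not involve sampling decides which case occurs. The fundamental failing frequencies are integer combinations of the undamped frequencies of the linearized plant. For this class of systems, the result replaces the assumption on the sampled model in the theorem of Shi, Petersen and Vladimirov by an exact continuous-time condition. Under global versions of the hypotheses, and for a controller with a locally Lipschitz DC characteristic, almost every cycle of $n+1$ sampling intervals gives global asymptotic stability, where $n$ is the plant order. This number is optimal for every even $n$.

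## 1. INTRODUCTION

Negative imaginary (NI) systems theory originates in Lanzon and Petersen (2008). It provides robust positive feedback controllers for lightly damped structures in which force is applied and position is measured at the same locations. The nonlinear theory describes the NI property as dissipativity with supply rate $u^T\dot y$; see Ghallab et al. (2018) and Shi et al. (2021).

A digital controller usually acts on the plant through a zero-order hold (ZOH). Shi et al. (2024a) introduced a discrete-time NI property that is inherited under ZOH sampling. Their Theorem 1 gives asymptotic stability for an NI plant and a step advanced output strictly negative imaginary (SAOSNI) controller under two hypotheses. First, a function $W$ formed from the two storage functions is positive definite. Second, every closed-loop trajectory of the *sampled* model with a constant control signal reaches the origin. This is their Assumption 1, which we call the sampled-model assumption.

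Later work treats integral resonant controllers (Shi et al., 2024b) and hybrid integrator-gain controllers (Shi et al., 2026), for linear plants whose sampled model is assumed to be minimal. According to its abstract, the journal article *Discrete-time negative imaginary control systems using zero-order hold sampling* gives a sufficient condition for nonlinear plants with weakly state strictly NI controllers.

The sampled-model assumption is difficult to check, since the sampled model of a nonlinear plant is rarely available. It can also fail at every period for a loop that is asymptotically stable at every period (Example 3). For linear plants, Kalman et al. (1963) showed that sampling can destroy minimality only along finitely many arithmetic progressions of periods. Related nonlinear results include an eigenvalue condition for bilinear controllability (Sontag, 1986) and the preservation of observability under fast sampling and a rank hypothesis (Ammar and Vivalda, 2004). We are not aware of an earlier description of the failing periods of a nonlinear NI loop.

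This paper makes two contributions. Both concern analytic plants and continuous step advanced NI controllers whose bounded lossless trajectories are constant.

(i) When $W$ is locally positive definite, a continuous-time condition decides whether the loop fails at every period or only on a finite union of arithmetic progressions. The progressions come from a finite list determined by the plant. No observability of the linearization is required, and the period may be arbitrarily long. For SAOSNI controllers, positivity of $W$ is also necessary, so stability at one period implies stability at all periods outside a discrete set.

(ii) Under global versions of these hypotheses, fast periodic sampling gives semiglobal asymptotic stability. If the controller has a locally Lipschitz DC characteristic, almost every cycle of $n+1$ sampling intervals gives global asymptotic stability. For each even $n$, there is a polynomial plant for which every shorter cycle fails.

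Section 2 describes the interconnection and its invariance principle. Section 3 contains the main theorem, and Section 4 gives the global results. Section 5 examines sharpness through linear and nonlinear examples. Section 6 concludes.

*Notation:* $\mathbb N_+$ is the set of positive integers, $S\mathbb N_+=\{S,2S,\dots\}$, and $i=\sqrt{-1}$. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. Analytic means real analytic. A function is positive definite near the origin if it vanishes there and is positive elsewhere in some neighbourhood. "Almost every" refers to Lebesgue measure.

## 2. ZOH SAMPLED NI SYSTEMS

Consider the plant
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$ and $u,y\in\mathbb R^p$. Here $f$ is locally Lipschitz, $h$ is continuous, $f(0,0)=0$ and $h(0)=0$. The solution $\varphi_t(x,u)$ from $x$ under a constant input $u$ is assumed to exist for all $t\ge0$. The plant is called analytic if $f$ and $h$ are analytic. The next two definitions follow Shi et al. (2024a).

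**Definition 1** (NI systems). The plant (1) is NI if there is a continuous positive definite function $V$ such that $V(x)-u^Th(x)$ is nonincreasing along every solution with a constant input $u$.

Consider the controller
$$\xi_{k+1}=\hat f(\xi_k,y_k),\qquad u_k=\hat h(\xi_{k+1}),\tag{2}$$
where $\xi_k\in\mathbb R^m$, and $\hat f,\hat h$ are continuous and vanish at the origin.

**Definition 2** (SANI and SAOSNI systems). The controller (2) is step advanced negative imaginary (SANI) if there is a continuous positive definite function $\hat V$ such that, for all $\xi_k$ and $y_k$,
$$D_k:=y_k^T\big(\hat h(\xi_{k+1})-\hat h(\xi_k)\big)-\hat V(\xi_{k+1})+\hat V(\xi_k)\ge0 .$$
It is SAOSNI if $D_k\ge\epsilon\|\hat h(\xi_{k+1})-\hat h(\xi_k)\|^2$ for a fixed $\epsilon>0$.

Throughout the paper, the plant is NI and the controller is SANI. We use the following strictness property, which involves neither the plant nor the sampling period.

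**Assumption A.** Every bounded trajectory $(\xi_k,y_k)_{k\in\mathbb Z}$ of (2) with $D_k=0$ for all $k$ is constant.

**Remark 1.** The integral resonant controller of Shi et al. (2024b) can be written as
$$\xi_{k+1}=\xi_k+\Gamma(y_k-K\xi_k),\qquad u_k=\xi_{k+1},\tag{3}$$
with symmetric matrices $\Gamma>0$ and $0<K<2\Gamma^{-1}$. For $\hat V=\frac12\xi^TK\xi$, we have
$$D_k=(\xi_{k+1}-\xi_k)^T\big(\Gamma^{-1}-\tfrac12K\big)(\xi_{k+1}-\xi_k).$$
Hence (3) is SAOSNI and satisfies Assumption A. Some assumption of this kind is needed, because the controller $\hat f=0$, $\hat h=0$ is also SAOSNI and provides no damping.

A *cycle* of length $N$ is a list $(\tau_0,\dots,\tau_{N-1})$ of positive sampling intervals that is repeated indefinitely. Its sampling instants form the set $\mathcal T=\{t_k:k\in\mathbb Z\}$, where $t_0=0$ and $t_{k+1}-t_k=\tau_{k\bmod N}$. Periodic sampling with period $T$ is the case $N=1$, $\mathcal T=T\mathbb Z$. The interconnection is
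$$y_k=h(x(t_k)),\qquad u(t)=u_k\quad\text{for }t\in[t_k,t_{k+1}).$$

Let $F$ be the continuous map that advances $(x,\xi)$ through one cycle. Stability of the loop means stability of the origin for $F$. By continuity, stability and convergence then also hold between sampling instants. Define
$$W(x,\xi)=V(x)+\hat V(\xi)-h(x)^T\hat h(\xi).$$
The following energy balance is the one used by Shi et al. (2024a).

**Lemma 1.** The $k$th controller update decreases $W$ by $D_k$. During each hold interval, $W$ is nonincreasing.

**Proof.** Definition 2 gives $W(x(t_k),\xi_{k+1})=W(x(t_k),\xi_k)-D_k$. During the next hold interval,
$$W(x(t),\xi_{k+1})=V(x(t))-u_k^Th(x(t))+\hat V(\xi_{k+1}),$$
which is nonincreasing by Definition 1. ∎

**Definition 3** (hidden motions). Let $0\in\mathcal T\subset\mathbb R$. A *$\mathcal T$-hidden motion* is a pair $(x(\cdot),\xi)$, where $\xi$ is constant and $x:\mathbb R\to\mathbb R^n$ is a bounded solution of (1) with $u=\hat h(\xi)$, such that:

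1. $\hat f(\xi,h(x(0)))=\xi$;
2. $V(x(t))-u^Th(x(t))$ is constant on $\mathbb R$;
3. $h(x(t))$ is constant on $\mathcal T$.

The motion lies in a set if $(x(t),\xi)$ belongs to that set for all $t$. It is nonzero if it is not identically zero.

Only the third requirement depends on $\mathcal T$. The next lemma is LaSalle's invariance principle in the form that we need.

**Lemma 2.** Suppose Assumption A holds, and let $\mathcal T$ be the set of sampling instants of a cycle.

1. If $W$ is positive definite near the origin, the loop is Lyapunov stable. It is asymptotically stable if and only if some neighbourhood of the origin contains no nonzero $\mathcal T$-hidden motion.
2. If $W$ is positive definite and radially unbounded, all trajectories starting in $\{W\le c\}$ converge to the origin if and only if this set contains no nonzero $\mathcal T$-hidden motion.

**Proof.** Lyapunov stability follows from Lemma 1 and the continuity of $F$ and $W$.

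Consider a bounded forward orbit of $F$. Its limit set is nonempty and compact, $F$ maps this set onto itself, and $W$ has a constant value $c_*$ on it (LaSalle, 1976). The limit set therefore contains a two-sided orbit of $F$. Filling in the hold intervals gives a bounded closed-loop solution on $\mathbb R$. By Lemma 1, $W=c_*$ along the entire solution and $D_k=0$ for every $k$. Assumption A makes $\xi_k$ and $y_k$ constant, so this solution is a $\mathcal T$-hidden motion.

In part 1, stability and continuity place this motion in any prescribed neighbourhood of the origin, provided that the initial state is small enough. In part 2, it lies in the compact invariant set $\{W\le c\}$. If the motion is zero, then $c_*=0$ and the original orbit converges to the origin.

Conversely, a nonzero $\mathcal T$-hidden motion in a region where $W$ is positive definite is a closed-loop solution on which $W$ is a positive constant. It cannot converge to the origin. ∎

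The sampled-model assumption excludes all nonzero $T\mathbb Z$-hidden motions when $W$ is positive definite. Thus Lemma 2 recovers Theorem 1 of Shi et al. (2024a) for the present class of systems.

## 3. STABILITY FOR PERIODICALLY SAMPLED NI SYSTEMS

In this section, we determine the structure of the set
$$\mathcal P=\{T>0:\text{ the loop with period }T\text{ is not asymptotically stable}\}.$$
The relevant condition makes no reference to sampling.

**Condition C.** Some neighbourhood of the origin contains no nonzero $\mathbb R$-hidden motion.

**Remark 2.** In continuous-time NI theory, one commonly assumes that a constant input and a constant output force the plant state to be constant. For such plants, Condition C says only that the origin is an isolated solution of the equilibrium equations
$$f(x,\hat h(\xi))=0,\qquad \hat f(\xi,h(x))=\xi .$$

Suppose the plant is analytic near the origin, and put $A=\frac{\partial f}{\partial x}(0,0)$. Definition 1 with $u=0$ shows that the unforced plant is Lyapunov stable. Hence the eigenvalues of $A$ have nonpositive real parts. Let $\Omega\subset\mathbb R$ be the additive group generated by the real numbers $\omega$ for which $i\omega$ is an eigenvalue of $A$. If there are none, then $\Omega=\{0\}$.

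The main step is the following nonlinear counterpart of the sampling criterion of Kalman et al. (1963). It compares the samples either with the continuous output or with samples on a finer grid. Noetherian arguments are well established in analytic observability (Gauthier and Kupka, 2001) and in local analytic dynamics (Seigal and Yakovenko, 2014). Here such an argument produces a linear system that governs all sufficiently small output variations.

**Lemma 3.** Suppose the plant is analytic near the origin. Let $\mathbb T=\mathbb R$, or $\mathbb T=S\mathbb Z$ with $S>0$. There is a finite set $\Lambda(\mathbb T)\subset\Omega$, containing $0$, with the following property.

Let $T\in\mathbb T$ be positive, and suppose that for all $\nu,\nu'\in\Lambda(\mathbb T)$,
$$e^{i\nu T}=e^{i\nu'T}\quad\Longrightarrow\quad e^{i\nu t}=e^{i\nu't}\ \text{ for all }t\in\mathbb T.\tag{4}$$
Then there is $\delta>0$ such that, for every constant $u$ and every solution $x:\mathbb R\to\mathbb R^n$ with $\sup_t\|(x(t),u)\|<\delta$, an output that is constant on $T\mathbb Z$ is constant on $\mathbb T$.

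**Proof.** Write $w=(x,u)$ and $X(w)=(f(x,u),0)$. Let $\Phi_t$ be the flow of $X$, and regard $h$ as a function of $w$. Let $\mathcal O$ be the ring of convergent power series in $w$ with complex coefficients. It is a Noetherian local ring (Gunning and Rossi, 1965). Its maximal ideal $\mathfrak m$ consists of the series vanishing at $0$.

We use two standard facts about an ideal $J\subset\mathcal O$ (Atiyah and Macdonald, 1969, Chapters 2 and 10):

- *Nakayama's lemma.* Elements of $J$ whose classes form a basis of the finite-dimensional space $J/\mathfrak mJ$ generate $J$.
- *The Artin–Rees lemma.* For all sufficiently large $\ell$, we have $J\cap\mathfrak m^\ell\subset\mathfrak mJ$.

*Step 1: an observable linear system.* For $a\in\mathcal O$, define
$$\partial a=\frac{\partial a}{\partial w}X\quad\text{if }\mathbb T=\mathbb R,\qquad\quad \partial a=a\circ\Phi_S-a\quad\text{if }\mathbb T=S\mathbb Z.$$
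For functions of $t\in\mathbb T$, the same symbol denotes the derivative or the forward difference, respectively. In both cases $\partial a\in\mathfrak m$, and
$$\partial(ab)=(\partial a)b+a^\sharp\,\partial b,\tag{5}$$
where $a^\sharp$ is $a$ or $a\circ\Phi_S$, respectively. In particular, $a^\sharp(0)=a(0)$.

Let $J$ be the ideal generated by the components of $\partial^kh$ for $k\ge1$. By (5), $\partial$ preserves $J$, $\mathfrak mJ$ and every power of $\mathfrak m$. If $J=0$, then $\partial h=0$ near the origin, and the lemma holds with $\Lambda(\mathbb T)=\{0\}$.

Otherwise, choose a column $g=(g_1,\dots,g_r)^T$ of elements of $J$ whose classes form a basis of $J/\mathfrak mJ$. By Nakayama's lemma, there are analytic matrices $M,C$ such that, near the origin,
$$\partial g=M(w)g,\qquad \partial h=C(w)g.\tag{6}$$
Put $M_0=M(0)$ and $C_0=C(0)$. Modulo $\mathfrak mJ$, we have $\partial^{k+1}h\equiv C_0M_0^kg$ for all $k\ge0$. The classes of these components span $J/\mathfrak mJ$. Hence the rows of the matrices $C_0M_0^k$ span $\mathbb C^r$, so $(C_0,M_0)$ is observable. In particular,
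$$C_0v\ne0\quad\text{for every eigenvector }v\text{ of }M_0.\tag{7}$$

*Step 2: its spectrum.* The matrix $M_0^T$ represents $\partial$ on $J/\mathfrak mJ$. By the Artin–Rees lemma, this space is a quotient of $J/(J\cap\mathfrak m^\ell)$, which is a $\partial$-invariant subspace of $\mathcal O/\mathfrak m^\ell$. Thus each eigenvalue of $M_0$ is an eigenvalue of $\partial$ on some $\mathfrak m^d/\mathfrak m^{d+1}$.

The latter space consists of homogeneous polynomials of degree $d$, and the action of $\partial$ on it depends only on the linear part of $X$. That linear part has the eigenvalues of $A$, together with zeros. Triangularizing it shows that each eigenvalue of $M_0$ has the form
$$\sigma\quad\text{if }\mathbb T=\mathbb R,\qquad\quad e^{S\sigma}-1\quad\text{if }\mathbb T=S\mathbb Z,$$
where $\sigma$ is a nonnegative integer combination of eigenvalues of $A$.

Choose one such $\sigma$ for each eigenvalue of $M_0$. If $\operatorname{Re}\sigma=0$, then only imaginary eigenvalues of $A$ occur in the combination, so $\sigma=i\nu$ with $\nu\in\Omega$. Let $\Lambda(\mathbb T)$ consist of these numbers $\nu$ and $0$.

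By the Jordan form, every nonzero solution of $\partial Y=M_0Y$ that is bounded on all of $\mathbb T$ is a finite sum
$$Y(t)=\sum_a e^{i\nu_at}v_a.\tag{8}$$
Here $\nu_a\in\Lambda(\mathbb T)$, the functions $e^{i\nu_at}$ are distinct on $\mathbb T$, and the $v_a$ are eigenvectors of $M_0$.

*Step 3: rescaling.* Suppose that (4) holds and no suitable $\delta$ exists. Then there are solutions $w^j$ of $\dot w=X(w)$ on $\mathbb R$, with $\sup_t\|w^j(t)\|\to0$, whose outputs are constant on $T\mathbb Z$ but not on $\mathbb T$. For large $j$, equation (6) shows that
$$\rho_j=\sup_{t\in\mathbb T}\|g(w^j(t))\|$$
is finite and positive. Put $Y^j=g(w^j)/\rho_j$. After shifting time by a multiple of $T$, we may assume that $\|Y^j\|\ge\frac12$ at some point of $[0,T]\cap\mathbb T$.

Let $\mu$ be Lebesgue measure if $\mathbb T=\mathbb R$, and counting measure on $\mathbb T$ otherwise. By (6) and the constancy of the sampled output,
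$$\partial Y^j=M(w^j)Y^j,\qquad \int_{[kT,(k+1)T)}C(w^j)Y^j\,d\mu=0\quad(k\in\mathbb Z).$$
The functions $Y^j$ are bounded by $1$ on $\mathbb T$. When $\mathbb T=\mathbb R$, their derivatives are also uniformly bounded. A subsequence therefore converges uniformly on compact subsets of $\mathbb T$. Its limit $Y$ is bounded and nonzero, and satisfies the same equations with $M_0$ and $C_0$. Substituting (8) gives
$$\sum_a (e^{i\nu_aT})^k\,b_a\,C_0v_a=0\quad(k\in\mathbb Z),\qquad b_a=\int_{[0,T)}e^{i\nu_at}\,d\mu.\tag{9}$$

If $e^{i\nu_at}\equiv1$ on $\mathbb T$, then $b_a>0$. Otherwise, $b_a$ is a nonzero multiple of $e^{i\nu_aT}-1$, which is nonzero by (4) with $\nu'=0$. By (4) again, the numbers $e^{i\nu_aT}$ are distinct. The Vandermonde determinant and (9) now give $C_0v_a=0$ for every $a$. This contradicts (7). ∎

We can now state the main result.

**Theorem 1.** Suppose the NI plant (1) is analytic near the origin. There is a finite, possibly empty, set $\mathcal S\subset(0,\infty)$, depending only on the plant and satisfying
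$$2\pi/S\in\Omega\quad\text{for all }S\in\mathcal S,$$
with the following property. Consider any SANI controller (2) for which Assumption A holds and $W$ is positive definite near the origin.

1. If Condition C fails, then $\mathcal P=(0,\infty)$.
2. If Condition C holds, there is a subset $\mathcal S'\subset\mathcal S$ such that
$$\mathcal P=\bigcup_{S\in\mathcal S'}S\,\mathbb N_+ .$$

**Proof.** Let $\Delta$ be the finite set of positive differences of elements of $\Lambda(\mathbb R)$. Define
$$\mathcal E=\bigcup_{\eta\in\Delta}\frac{2\pi}{\eta}\,\mathbb N_+,\qquad \mathcal S=\{S\in\mathcal E:2\pi/S\in\Omega\}.$$
Both sets depend only on the plant, and $\mathcal E$ is bounded away from zero.

If $S\in\mathcal S$, then $2\pi/S=\eta/l\in\Omega$ for some $\eta\in\Delta$ and $l\in\mathbb N_+$. The group $\Omega$ is finitely generated and torsion-free, hence free abelian. Its nonzero element $\eta$ is therefore divisible in $\Omega$ by only finitely many integers $l$. This proves that $\mathcal S$ is finite.

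By Lemma 2, $T\in\mathcal P$ if and only if every neighbourhood of the origin contains a nonzero $T\mathbb Z$-hidden motion. An $\mathbb R$-hidden motion is $T\mathbb Z$-hidden for every $T$, which proves part 1. Also, a $T\mathbb Z$-hidden motion is $jT\mathbb Z$-hidden for every $j\in\mathbb N_+$. Hence
$$T\in\mathcal P\quad\Longrightarrow\quad T\mathbb N_+\subset\mathcal P.\tag{10}$$

Now suppose Condition C holds. If $T\notin\mathcal E$, then (4) holds with $\mathbb T=\mathbb R$. By Lemma 3, every sufficiently small $T\mathbb Z$-hidden motion is $\mathbb R$-hidden, and so is zero. Therefore
$$\mathcal P\subset\mathcal E.\tag{11}$$

Take $T\in\mathcal P$ and consider the subgroup
$$H=\{l\in\mathbb Z:2\pi l/T\in\Omega\}$$
of $\mathbb Z$. We claim that, for $j\in\mathbb N_+$,
$$H\subset j\mathbb Z\quad\Longrightarrow\quad T/j\in\mathcal P.\tag{12}$$
Indeed, suppose $\nu,\nu'\in\Omega$ and $e^{i\nu T}=e^{i\nu'T}$. Then $\nu-\nu'=2\pi l/T$ with $l\in H\subset j\mathbb Z$, so $e^{i\nu T/j}=e^{i\nu'T/j}$. Thus (4) holds with $\mathbb T=(T/j)\mathbb Z$. By Lemma 3, all sufficiently small $T\mathbb Z$-hidden motions are $(T/j)\mathbb Z$-hidden. This proves (12).

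If $H=\{0\}$, then (12) puts arbitrarily small periods in $\mathcal P$, contrary to (11). Hence $H=j\mathbb Z$ for some $j\in\mathbb N_+$. The period $S=T/j$ belongs to $\mathcal P$ by (12), and $2\pi/S\in\Omega$. By (11), it belongs to $\mathcal S$.

Every element of $\mathcal P$ is therefore a multiple of an element of $\mathcal S'=\mathcal S\cap\mathcal P$. The reverse inclusion follows from (10). ∎

For SAOSNI controllers, the hypothesis on $W$ becomes part of a necessary and sufficient condition.

**Corollary 1.** Suppose the NI plant is analytic near the origin, and the controller is SAOSNI and satisfies Assumption A. The following statements are equivalent:

1. The loop is asymptotically stable for at least one period.
2. $W$ is positive definite near the origin and Condition C holds.
3. The loop is asymptotically stable for every period outside $\bigcup_{S\in\mathcal S}S\mathbb N_+$.

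If $A$ has no nonzero imaginary eigenvalue, these statements are equivalent to asymptotic stability for every $T>0$.

**Proof.** Statement 2 implies statement 3 by Theorem 1, and statement 3 implies statement 1.

Suppose statement 1 holds, and take $(x_0,\xi_0)$ in the region of attraction. Since $W$ tends to zero along the trajectory, Lemma 1 gives
$$W(x_0,\xi_0)\ge\epsilon\sum_{k\ge0}\|\hat h(\xi_{k+1})-\hat h(\xi_k)\|^2\ge0.$$
If $W(x_0,\xi_0)=0$, then $\hat h(\xi_k)$ is constant and tends to zero, so $\hat h(\xi_0)=0$. It follows that $V(x_0)+\hat V(\xi_0)=0$, and hence $(x_0,\xi_0)=0$. Thus $W$ is positive definite near the origin. Condition C follows from part 1 of Theorem 1.

Finally, if $A$ has no nonzero imaginary eigenvalue, then $\Omega=\{0\}$ and $\mathcal S$ is empty. ∎

**Remark 3.** A stabilizing period can be chosen without computing $\mathcal S$. In part 2 of Theorem 1, any $T$ with $T\Omega\cap2\pi\mathbb Z=\{0\}$ is stabilizing. This test uses only the imaginary eigenvalues of $A$.

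## 4. GLOBAL STABILITY FOR SAMPLED NI SYSTEMS

In this section, the plant is analytic everywhere. We first show that fast periodic sampling gives convergence to the origin from any prescribed compact set.

**Theorem 2.** Suppose the NI plant is analytic, the SANI controller satisfies Assumption A, and $W$ is positive definite and radially unbounded. Suppose also that there is no nonzero $\mathbb R$-hidden motion. For every $c>0$, there is $T_c>0$ such that every period $T<T_c$ gives asymptotic stability with $\{W\le c\}$ in the region of attraction.

**Proof.** Otherwise, Lemma 2 gives periods $T_j\to0$ and nonzero $T_j\mathbb Z$-hidden motions in $\{W\le c\}$. By hypothesis, their outputs $y^j$ are not constant. Let $w^j=(x^j,u^j)$ be the corresponding plant states and inputs. By compactness, we may assume that $w^j(0)\to w_*$.

Let $L$ be the Lie derivative along $X=(f,0)$. The ring of analytic germs at $w_*$ is Noetherian. Hence there are $r\ge2$ and analytic matrices $A_l$ such that, near $w_*$,
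$$L^rh=\sum_{l=1}^{r-1}A_l(w)L^lh.$$
Let $Y^j$ collect the derivatives of $y^j$ of orders $1,\dots,r-1$. For large $j$, the solution $w^j$ stays near $w_*$ on $I_j=[0,rT_j]$. Thus $\|\dot Y^j\|_\infty\le K\|Y^j\|_\infty$ on $I_j$, with $K$ independent of $j$.

Each component of $y^j$ takes the same value at $r+1$ points of $I_j$. By Rolle's theorem, each component of $Y^j$ has a zero in $I_j$. Consequently,
$$\max_{I_j}\|Y^j\|_\infty\le KrT_j\max_{I_j}\|Y^j\|_\infty .$$
For large $j$, this forces $Y^j=0$ on $I_j$. By analyticity, $y^j$ is constant on $\mathbb R$, a contradiction. ∎

There may be no single period that gives global stability, as Example 3 shows. Cycles of unequal intervals remove this obstruction. We say that the controller has a *locally Lipschitz DC characteristic* if there is a locally Lipschitz map $\kappa:\mathbb R^p\to\mathbb R^p$ such that
$$\hat f(\xi,y)=\xi\quad\Longrightarrow\quad\hat h(\xi)=\kappa(y).$$
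For the controller (3), $\kappa(y)=K^{-1}y$. The dimension count in the next proof follows the idea behind the generic sampling results of Aeyels (1981) and Sontag (2002).

**Theorem 3.** Suppose the NI plant is analytic, the SANI controller satisfies Assumption A and has a locally Lipschitz DC characteristic, and $W$ is positive definite and radially unbounded. Let $N\ge n+1$. The following statements are equivalent:

1. There is no nonzero $\mathbb R$-hidden motion.
2. The loop is globally asymptotically stable for some cycle.
3. The loop is globally asymptotically stable for almost every cycle in $(0,\infty)^N$.

**Proof.** Statement 3 implies statement 2. An $\mathbb R$-hidden motion is hidden for every cycle, so statement 2 implies statement 1 by Lemma 2.

Suppose statement 1 holds. For $t>0$ and $w=(x,u)$, define the analytic function
$$e(t,w)=h(\varphi_t(x,u))-h(x).$$
For each component $e_a$ and each integer $l\ge0$, consider the set
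$$\left\{(t,w):\frac{\partial^le_a}{\partial t^l}=0,\quad \frac{\partial^{l+1}e_a}{\partial t^{l+1}}\ne0\right\}.$$
By the implicit function theorem, these sets are covered by countably many graphs $t=\theta_q(w)$, where each $\theta_q$ is analytic on an open subset of $\mathbb R^{n+p}$.

Consider a cycle of length $N$ that does not give global asymptotic stability. By Lemma 2, it admits a nonzero hidden motion. By statement 1, the output of this motion is not constant. Its initial plant state and input have the form $w=(x,\kappa(h(x)))$.

Some component $e_a(\cdot,w)$ is then not identically zero, but vanishes at $t_1,\dots,t_N$. Each of these zeros has finite order. Therefore, for some indices $q_1,\dots,q_N$,
$$t_k=\theta_{q_k}\big(x,\kappa(h(x))\big),\qquad k=1,\dots,N.$$
Thus $(t_1,\dots,t_N)$ belongs to one of countably many locally Lipschitz images of open subsets of $\mathbb R^n$. These images have measure zero in $\mathbb R^N$, because $N>n$. The map from the cycle to $(t_1,\dots,t_N)$ is linear and invertible, so statement 3 follows. ∎

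## 5. SHARPNESS FOR LINEAR AND NONLINEAR SYSTEMS

All examples use the controller (3) with $\Gamma=\frac12I$ and $K=2I$. Thus
$$u_k=\xi_{k+1}=\tfrac12y_k,\qquad W=V-\tfrac14\|h\|^2+\|\xi-\tfrac12h\|^2.\tag{13}$$
On a $\mathcal T$-hidden motion, we have $\xi=u$ and $y=2u$ on $\mathcal T$.

**Example 1** (every nonempty finite union occurs). Given $S_1,\dots,S_p>0$, put $\omega_a=\pi/S_a$ and consider
$$\ddot y_a=\omega_a^2(u_a-y_a),\qquad a=1,\dots,p.$$
This plant is NI with $V=\frac12\sum_a(y_a^2+\dot y_a^2/\omega_a^2)$, and $W$ is positive definite. Under a constant input,
$$y_a(t)=u_a+\operatorname{Re}(\alpha_ae^{i\omega_at}).$$
If $\omega_aT\notin\pi\mathbb Z$, the numbers $1,e^{i\omega_aT},e^{-i\omega_aT}$ are distinct. The equations $y_a(kT)=2u_a$ then force $\alpha_a=u_a=0$. If $\omega_aT\in\pi\mathbb Z$, taking $u=0$ and $y_a=\varepsilon\sin\omega_at$, with all other outputs zero, gives arbitrarily small hidden motions. By Lemma 2,
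$$\mathcal P=S_1\mathbb N_+\cup\dots\cup S_p\mathbb N_+ .$$

**Example 2** (higher harmonics and the need for analyticity). Let $n=2$ and $p=1$, and let $R$ be rotation through $\pi/2$. For a smooth, positive definite, radially unbounded $V$ and a smooth bounded $h$ with $h(0)=0$, consider
$$\dot x=(R-u^2I)\big(\nabla V(x)-u\nabla h(x)\big).$$
Under a constant input,
$$\frac{d}{dt}(V-uh)=-u^2\|\nabla V-u\nabla h\|^2.$$
Hence solutions exist for all positive times, and the plant is NI.

A hidden motion with $u\ne0$ requires $2\nabla V=h\nabla h$ at the nonzero point $x(0)$. In both cases below, $h\nabla h=o(\|\nabla V\|)$ and $h^2=o(V)$ near the origin. Thus $W$ is positive definite near the origin, and all small hidden motions have $u=0$.

(a) For an integer $l\ge2$, take
$$V=\tfrac12\|x\|^2,\qquad h=e^{-\|x\|^2}\operatorname{Re}\big[(x_1+ix_2)^l\big].$$
The unforced state rotates at unit angular speed. A small nonzero motion with initial angle $\theta$ is $T\mathbb Z$-hidden exactly when $\cos(l(\theta+kT))=0$ for all $k$. Such an angle exists exactly when $lT\in\pi\mathbb Z$. Hence
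$$\mathcal P=(\pi/l)\mathbb N_+ .$$
The eigenvalues of $A$ are $\pm i$ for every $l$. The linear sampling criterion would exclude only $\pi\mathbb N_+$, so the integer coefficients in Theorem 1 cannot be bounded in terms of $A$.

(b) Let $\beta$ be smooth, supported in $[-1,1]$, with $\beta(0)=1$. Take
$$V=\tfrac14\|x\|^4,\qquad h(x)=\begin{cases}e^{-1/x_1}\beta(x_2/x_1^4),&x_1>0,\\0,&x_1\le0.\end{cases}$$
This plant is $C^\infty$. The unforced state rotates on the circle of radius $r$ at angular speed $r^2$. Every such circle meets the positive $x_1$-axis, where $h>0$, so Condition C holds.

On this circle, $h\ne0$ requires $\cos\theta>0$ and $|\sin\theta|\le r^3$. Fix any $T>0$. For a large integer $q$, choose $r^2=2\pi/(qT)$ and the initial angle $\pi/q$. The sampled angles are odd multiples of $\pi/q$. Those with $\cos\theta>0$ satisfy
$$|\sin\theta|\ge2/q=Tr^2/\pi>r^3.$$
Every output sample is therefore zero. Letting $q\to\infty$ gives arbitrarily small hidden motions, so $\mathcal P=(0,\infty)$. Theorem 1 is thus false if analytic is replaced by $C^\infty$.

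**Example 3** (cycles of length $n$ are insufficient). Let $n=2d$ and $p=1$, and identify $\mathbb R^n$ with $\mathbb C^d$. Define a unit vector $c$ and a cubic vector field $G$ by
$$c^T\zeta=\frac1{\sqrt d}\sum_{j=1}^d\operatorname{Re}\zeta_j,\qquad G_j(\zeta)=ij\|\zeta\|^2\zeta_j .$$
Consider the plant
$$\dot x=G(x-cu),\qquad y=c^Tx,\qquad V=\tfrac12\|x\|^2.$$
For a constant input, $\zeta=x-cu$ has constant norm and
$$\zeta_j(t)=\zeta_j(0)e^{ij\|\zeta\|^2t}.$$
Since $V-uy=\frac12(\|\zeta\|^2-u^2)$ is constant, the plant is NI. By (13), $W$ is positive definite and radially unbounded.

If $y=c^T\zeta+u$ is constant on $\mathbb R$, linear independence of the harmonics gives $\zeta=0$. The relation $y=2u$ then gives $u=0$. Hence there is no nonzero $\mathbb R$-hidden motion. By Theorem 3, almost every cycle of length $n+1$ gives global asymptotic stability.

Now take any cycle of length $N\le n$, with total duration $P=t_N$. Require the numbers
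$$\sum_{j=1}^d\operatorname{Re}\big(\zeta_j(0)e^{2\pi ijt_k/P}\big),\qquad k=0,\dots,N-1,$$
to be equal. These are $N-1<n$ homogeneous real linear equations, so they have a nonzero solution. Scale it so that $\|\zeta(0)\|^2=2\pi/P$. Then $\zeta$ is $P$-periodic, and $c^T\zeta(t_k)$ has the same value for every $k\in\mathbb Z$.

Let $u=\xi$ be this value, and put $x=\zeta+cu$. We obtain $y(t_k)=2u$, and hence a nonzero hidden motion. No cycle of length at most $n$ gives global asymptotic stability.

The case $N=1$ shows that the sampled-model assumption fails for every period, so Theorem 1 of Shi et al. (2024a) does not apply. Linearization is also inconclusive, since $f$ has zero linear part. However, $A=0$ gives $\Omega=\{0\}$, and Corollary 1 proves asymptotic stability for every $T>0$.

## 6. CONCLUSION

For an analytic NI plant and a continuous SANI controller satisfying Assumption A, with $W$ locally positive definite, the failing sampling periods form either the whole half-line or a finite union of arithmetic progressions. A continuous-time condition distinguishes the two cases. Every finite union of the stated form occurs, and smoothness cannot replace analyticity. Under global hypotheses and a locally Lipschitz DC characteristic, almost every cycle of $n+1$ intervals gives global asymptotic stability. This length is optimal for even $n$; we have not determined the optimal length for odd $n$.

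## REFERENCES

Aeyels, D. (1981). Generic observability of differentiable systems. *SIAM Journal on Control and Optimization*, 19, 595–603.

Ammar, S. and Vivalda, J.-C. (2004). On the preservation of observability under sampling. *Systems & Control Letters*, 52.

Atiyah, M.F. and Macdonald, I.G. (1969). *Introduction to Commutative Algebra*. Addison-Wesley.

*Discrete-time negative imaginary control systems using zero-order hold sampling*. Journal article; abstract in the Australian National University research portal.

Gauthier, J.-P. and Kupka, I. (2001). *Deterministic Observation Theory and Applications*. Cambridge University Press.

Ghallab, A.G., Mabrok, M.A., and Petersen, I.R. (2018). Extending negative imaginary systems theory to nonlinear systems. *IEEE Conference on Decision and Control*, 2348–2353.

Gunning, R.C. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.

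Kalman, R.E., Ho, Y.C., and Narendra, K.S. (1963). Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1, 189–213.

Lanzon, A. and Petersen, I.R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Transactions on Automatic Control*, 53(4), 1042–1046.

LaSalle, J.P. (1976). *The Stability of Dynamical Systems*. SIAM.

Seigal, A.L. and Yakovenko, S. (2014). Local dynamics of intersections: V. I. Arnold's theorem revisited. *Israel Journal of Mathematics*, 201.

Shi, K., Vladimirov, I.G., and Petersen, I.R. (2021). Robust output feedback consensus for networked identical nonlinear negative-imaginary systems. *IFAC-PapersOnLine*, 54(9).

Shi, K., Petersen, I.R., and Vladimirov, I.G. (2024a). Discrete-time negative imaginary systems from ZOH sampling. *IFAC-PapersOnLine*, 58(17), 214–219. arXiv:2312.05419.

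Shi, K., Khodabakhshi, E., Biswas, P., Petersen, I.R., and Moheimani, S.O.R. (2024b). Discrete-time integral resonant control of negative imaginary systems: application to a high-speed nanopositioner. arXiv:2406.16263.

Shi, K., Dadkhah, D., Petersen, I.R., and Moheimani, S.O.R. (2026). Digital control of negative imaginary systems using discrete-time multi-HIGS: application to a dual-stage MEMS force sensor. arXiv:2604.10176.

Sontag, E.D. (1986). An eigenvalue condition for sampled weak controllability of bilinear systems. *Systems & Control Letters*, 7.

Sontag, E.D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 553–583.
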